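# Finite-Time Stabilization by Admissible State Feedback in Rough Media, with Application to the Linearized Bilayer *Saint-Venant* Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n+m$ linear symmetric hyperbolic equations on an interval, with $m$ controls at one end. The principal coefficient is a bounded, uniformly positive, measurable matrix, which may reflect waves anywhere except near the two ends. We consider linear time-invariant state feedbacks that are admissible, meaning that the closed loop is well posed under square-integrable actuator errors. We prove that such a feedback can bring the system to rest in finite time if and only if the transfer matrix of the principal part is bounded over all real frequencies. The criterion involves neither the lower-order couplings nor the boundary reflections. When it holds, the round-trip time at the slowest speeds is achieved. An example shows that null controllability is not enough. We then treat the bilayer *Saint-Venant* model, linearized at a uniformly subcritical steady state, over a bottom that is Lipschitz near the gates. It is finite-time stabilizable whenever the bottom satisfies an integral Zygmund condition, and in particular when it has bounded variation.

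## I. Introduction

Canals and estuaries are regulated from gates at their ends, and their beds are seldom smooth. Sills, dredged steps and sediment deposits all reflect the waves that a gate is meant to suppress. In stratified water they also convert surface waves into internal waves. It is therefore natural to ask how irregular a channel may be before boundary feedback loses its power.

We address this question for the two-layer *Saint-Venant* model [3] and for the general class of systems that contains its linearization. Diagne, Tang, Diagne and Krstic [1] (see also [2]) proved $L^2$ exponential stabilization for $n$ rightward and $m$ leftward transport equations with distinct, spatially varying speeds. They applied the result to two layers over a flat bottom.

Their design rests on the backstepping method of [4], [5]. Stabilization in the round-trip time of the slowest waves was obtained in [6], [7], and for time-dependent coefficients in [8]. Shorter control times, which depend on the couplings, are studied in [9], [10] and surveyed in [11]. In all these works the principal part is diagonal, with speeds that are at least Lipschitz. Chains with finitely many interior junctions are treated in [12].

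For rough principal parts, the closest results concern dissipative port-Hamiltonian systems. Schmid [13] proved exponential stability under boundary damping for coefficients of bounded variation. Trostorff and Waurick [14] characterized exponential stability assuming a uniform bound on the fundamental matrix. Küttler and Waurick [15] study a variant of that bound, as well as coefficients that violate it. For the scalar wave equation, controllability holds for Zygmund coefficients [17] and can fail for Hölder coefficients [16].

Here the principal coefficient is any bounded, uniformly positive, measurable matrix that does not couple the two directions of propagation near the ends. No dissipativity is assumed, and speeds of equal sign may cross. We call the medium *transparent* if its end-to-end transfer matrix is bounded over real frequencies. This is an endpoint form of the bound in [14]. The results are as follows.

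- For each fixed system, an admissible linear state feedback with finite settling time exists **if and only if** the medium is transparent. The round-trip time at the slowest speeds is then achieved (Theorem 1). The systems of [1] are transparent.
- Some real $2\times2$ systems are null controllable, yet no admissible feedback stabilizes them in any finite time (Proposition 1). This cannot occur for diagonal $2\times2$ systems with Lipschitz speeds [10].
- Assume a uniformly subcritical steady state and a bottom that is Lipschitz near the gates. Then the linearized bilayer model is finite-time stabilizable over Zygmund bottoms. For a fluid at rest, admissible finite-time stabilization requires the bottom to have half a derivative in the Besov sense (Corollary 1).

The kernel equations of [1] are not available at this regularity. We instead minimize the weighted energy that reaches the uncontrolled end, with no penalty on the control. The link between such costs and deadbeat control is classical in discrete time [20]. Our passage from the cost to a feedback follows the spectral factorization approach of [21], [22]. Necessity comes from Hadamard's factorization theorem, applied to the closed-loop characteristic determinant.

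Section II presents the bilayer model and its linearization. Section III treats the general system and ends with the main theorem. Section IV gives examples and returns to the two layers. Section V concludes.

## II. Problem Statement

### A. The bilayer model over an uneven bottom

Let $H_i$ and $U_i$ be the thickness and velocity of the upper ($i=1$) and lower ($i=2$) layer. Let $r\in(0,1)$ be the density ratio and $B(x)$ the bottom height. With $W=(H_1,U_1,H_2,U_2)^T$ and $\mathbf e=(0,1,0,1)^T$, the model of [1] reads

$$\partial_tW+\partial_x\big(F(W)+gB\,\mathbf e\big)=f(W),\qquad 0<x<1,\tag{1}$$

where

$$F(W)=\begin{pmatrix}H_1U_1\\ \frac12U_1^2+g(H_1+H_2)\\ H_2U_2\\ \frac12U_2^2+g(H_2+rH_1)\end{pmatrix},\qquad f(W)=C_f|U_1-U_2|(U_1-U_2)\begin{pmatrix}0\\-1\\0\\r\end{pmatrix}.$$

We assume that $B$ is bounded and measurable, and Lipschitz near $x=0$ and $x=1$. Put $A=F'$ and

$$P=\begin{pmatrix}0&r&0&0\\r&0&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad\text{so that}\qquad PA=\begin{pmatrix}rg&rU_1&rg&0\\rU_1&rH_1&0&0\\rg&0&g&U_2\\0&0&U_2&H_2\end{pmatrix}.$$

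The matrix $PA$ is positive definite exactly on the *subcritical set* $\mathcal O$, defined by $H_1,H_2>0$ and

$$\begin{pmatrix}r(g-U_1^2/H_1)&rg\\rg&g-U_2^2/H_2\end{pmatrix}>0.\tag{2}$$

For fixed discharges $H_iU_i$, the matrix (2) is the Jacobian of $(rF_2,F_4)$ with respect to $(H_1,H_2)$. It is a concave function of these variables, so it is positive on a convex set. Hence $F$ is injective on $\mathcal O$, with a smooth inverse.

### B. Linearization

Let $\bar W(x)$ be a steady state that is *uniformly subcritical*, that is, with values in a compact subset of $\mathcal O$. By (1),

$$\bar W=F^{-1}(\iota-gB\,\mathbf e),\qquad \iota'=f(\bar W).\tag{3}$$

Thus $\iota$ is Lipschitz, and $\bar W$ is Lipschitz near the ends. The linearized equation for $y=A(\bar W)(W-\bar W)$ is

$$PA^{-1}\partial_ty+P\partial_xy=Pf'(\bar W)A^{-1}y,$$

and $PA^{-1}=P(PA)^{-1}P$ is symmetric positive definite. Choose a constant real matrix $\Theta_0$ with $\Theta_0^TP\Theta_0=J:=\operatorname{diag}(I_2,-I_2)$. Then $\tilde w=\Theta_0^{-1}y$ solves

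$$E_0\partial_t\tilde w+J\partial_x\tilde w=S_0\tilde w,\qquad E_0=\Theta_0^TPA^{-1}\Theta_0,\tag{4}$$

with $S_0$ bounded.

### C. Wave coordinates at the gates

Passing to Riemann coordinates on the whole interval would differentiate $B$. We therefore separate the two directions only near the ends. The construction works in any dimension, so let $J=\operatorname{diag}(I_n,-I_m)$, write $w=(u,v)$, and let $E$ be Hermitian positive definite.

The matrix $JE$ is self-adjoint for the inner product defined by $E$. It has $n$ positive eigenvalues $1/\lambda_i^{\rm r}$ and $m$ negative eigenvalues $-1/\lambda_j^{\rm l}$. The numbers $\lambda_i^{\rm r}$ and $\lambda_j^{\rm l}$ are the characteristic speeds.

The form $w^*Jw$ is negative definite on the negative spectral subspace. That subspace is therefore a graph $\{u=\rho_Ev\}$ with $\|\rho_E\|<1$. The positive spectral subspace is its $J$-orthogonal complement $\{v=\rho_E^*u\}$. Since the two parts of the spectrum are separated, $\rho_E$ is a smooth function of $E$, and it is real when $E$ is real.

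For $\|\rho\|<1$ set

$$\Theta(\rho)=\begin{pmatrix}I&\rho\\\rho^*&I\end{pmatrix}\begin{pmatrix}(I-\rho\rho^*)^{-1/2}&0\\0&(I-\rho^*\rho)^{-1/2}\end{pmatrix}.\tag{5}$$

Then $\Theta^*J\Theta=J$, and $\Theta(\rho_E)^*E\,\Theta(\rho_E)$ is block diagonal.

Take a smooth cutoff $0\le\chi\le1$, equal to $1$ near the ends and supported where $\bar W$ is Lipschitz. The Lipschitz substitution $\tilde w=\Theta(\chi\rho_{E_0})w$ preserves the form of (4) and makes the principal coefficient block diagonal near the ends. There $u$ consists of the rightward waves and $v$ of the leftward waves. With boundary conditions of the type used in [1], we obtain system (6) below with $n=m=2$.

## III. Controller Design for a General System

### A. The general control system

Let $n,m\ge1$, and consider

$$\begin{gathered}E(x)\partial_tw+J\partial_xw=S(x)w,\qquad w(0,\cdot)=w_0,\\ u(t,0)=Q_0v(t,0),\qquad v(t,1)=R_1u(t,1)+\mathfrak U(t).\end{gathered}\tag{6}$$

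The matrices $Q_0$ and $R_1$ are arbitrary, and $S\in L^\infty$. Coefficients may be complex, and real systems are complexified. We assume:

**(A1)** $E$ is measurable and Hermitian, with $e_0I\le E\le e_1I$ for some $e_0>0$.

**(A2)** $E$ commutes with $J$ on $(0,\delta)\cup(1-\delta,1)$ for some $\delta>0$.

Define

$$\tau^{\rm l}=\int_0^1\frac{dx}{\min_j\lambda_j^{\rm l}(x)},\qquad \tau^{\rm r}=\int_0^1\frac{dx}{\min_i\lambda_i^{\rm r}(x)},\qquad T=\tau^{\rm l}+\tau^{\rm r}.$$

Let $X=L^2(0,1;\mathbb C^{n+m})$. For $w\in H^1$ put

$$\mathcal Aw=E^{-1}(Sw-Jw'),\qquad \mathcal B_0w=u(0)-Q_0v(0),\qquad \mathcal B_1w=v(1)-R_1u(1),$$

and let $Z=H^1\cap\ker\mathcal B_0$. The graph norm of $\mathcal A$ is equivalent to the $H^1$ norm. A *classical solution* is a function $w\in C^1([0,\infty);X)\cap C([0,\infty);Z)$ with $\dot w=\mathcal Aw$. Its control is $\mathfrak U=\mathcal B_1w$.

**Definition 1.** A bounded linear map $\mathcal K:Z\to\mathbb C^m$ is an *admissible feedback* if, with $\mathcal L=\mathcal B_1-\mathcal K$, the following two conditions hold.

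1. The restriction of $\mathcal A$ to $\ker\mathcal L$ generates a $C_0$-semigroup on $X$.
2. For each $t>0$, all classical solutions satisfy
$$\|w(t)\|\le C_t\big(\|w_0\|+\|\mathcal Lw\|_{L^2(0,t)}\big).\tag{7}$$

The feedback *settles in time* $t_1$ if the semigroup vanishes at $t_1$.

The quantity $d=\mathcal Lw$ is the actuator error in $\mathfrak U=\mathcal Kw+d$. Thus (7) is the usual admissibility of this input [25].

Let $\Phi(x,y;s)$ solve

$$\partial_x\Phi=J(S-sE)\Phi,\qquad\Phi(y,y;s)=I,\tag{8}$$

and let $\Psi(x,\omega)$ solve $\partial_x\Psi=-i\omega JE\Psi$ with $\Psi(0,\omega)=I$.

**Definition 2.** The medium $E$ is *transparent* if $M_E:=\sup_{\omega\in\mathbb R}\|\Psi(1,\omega)\|<\infty$.

The systems of [1] have $E=\operatorname{diag}(\Lambda^{\rm r},\Lambda^{\rm l})^{-1}$. For any diagonal $E$, however rough, $\Psi$ is unitary and $M_E=1$.

We write $L^2_\sigma$ for the $L^2$ space on $(0,\infty)$ with weight $e^{-2\sigma t}$, and $\|\cdot\|_\sigma$ for its norm.

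**Lemma 1.** There are an equivalent inner product $\langle\cdot,\cdot\rangle_D$ on $X$ and constants $\sigma\ge1$ and $c,C>0$ such that, for all $w\in H^1$,

$$2\operatorname{Re}\langle\mathcal Aw,w\rangle_D+c\big(|w(0)|^2+|w(1)|^2\big)\le(2\sigma-1)\|w\|_D^2+C\big(|\mathcal B_0w|^2+|\mathcal B_1w|^2\big).\tag{9}$$

For $w_0\in X$ and $\mathfrak U\in L^2_{\rm loc}$, system (6) has a unique solution $w\in C([0,\infty);X)$, defined as a limit of classical solutions. On every finite or infinite horizon,

$$\sup_te^{-\sigma t}\|w(t)\|+\|w\|_\sigma+\|w(\cdot,0)\|_\sigma+\|w(\cdot,1)\|_\sigma\le C\big(\|w_0\|+\|\mathfrak U\|_\sigma\big).\tag{10}$$

**Proof.** Let $D=\operatorname{diag}(d_0I_n,d_1I_m)$, where $d_0$ and $d_1$ are smooth and positive. Require $d_0=1$ on $[\delta,1]$, $d_1=1$ on $[0,1-\delta]$, and $d_0(0)=d_1(1)=\eta$. By (A2), $DE$ is Hermitian and uniformly positive. With $\|w\|_D^2=\int w^*DEw$, integration by parts gives

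$$2\operatorname{Re}\langle\mathcal Aw,w\rangle_D=\eta\big(|u(0)|^2+|v(1)|^2\big)-|v(0)|^2-|u(1)|^2+\int_0^1w^*(D'J+DS+S^*D)w.$$

Taking $\eta$ small and then $\sigma$ large yields (9).

For $\operatorname{Re}s\ge\sigma$, consider the problem

$$(s-\mathcal A)w=h,\qquad\mathcal B_0w=p,\qquad\mathcal B_1w=q.\tag{11}$$

It has at most one solution by (9). It consists of $n+m$ linear ordinary differential equations with $n+m$ boundary conditions, so it is always solvable.

By the Lumer–Phillips theorem, the restriction $A_o$ of $\mathcal A$ to $Z\cap\ker\mathcal B_1$ generates a semigroup. Lifting the boundary datum gives classical solutions for the dense set of data $w_0\in D(A_o)$, $\mathfrak U\in C_c^\infty(0,\infty)$. Integrating (9) gives (10) for every classical solution, and the rest follows by density. ∎

The same argument with $R_1=0$ shows that every law $\mathcal Kw=-R_1u(1)+\int_0^1Gw\,dx$ with $G\in L^2$ is admissible. The controller of [1] has this form.

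If $\mathfrak U\in L^2_\sigma$ and $\operatorname{Re}s>\sigma$, density also shows that the Laplace transform $\hat w(s)$ belongs to $Z$ and solves $(s-\mathcal A)\hat w=w_0$. Its boundary values are the transforms of the traces of $w$. We write

$$z(t)=v(t,0),\qquad N(s)=\Phi(\cdot,0;s)\binom{Q_0}{I}.$$

The elements of $Z\cap\ker(s-\mathcal A)$ are the functions $N(s)c$ with $c\in\mathbb C^m$.

### B. The transfer matrix

We use two classical facts about an entire function $h$ of exponential type [24, Chapters 6 and 11].

**(F1)** (Phragmén–Lindelöf, Bernstein.) If $h$ is bounded on one vertical line, it is bounded on every vertical strip. If $|h|\le M$ on $i\mathbb R$, then $|h'|$ is bounded there by $M$ times the type. If, in addition, $\limsup_{s\to+\infty}s^{-1}\log|h(s)|\le a$, then $|h(s)|\le Me^{a\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$.

**(F2)** (Paley–Wiener.) Suppose $h$ extends the Laplace transform of a function in $L^2_\sigma$, and $\limsup_{s\to+\infty}s^{-1}\log|h(-s)|\le a$. Then that function vanishes on $(a,\infty)$.

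Part (a) below is a version of the upper bound in the Krein–de Branges type formula. Put $\tau^\Sigma=\int_0^1\sum_j1/\lambda_j^{\rm l}\,dx$.

**Lemma 2.** Assume only (A1).

(a) The matrix $\Phi$ is entire in $s$, and $\|\Phi\|\le Ce^{e_1|s|}$. For $\varepsilon>0$, real $s>0$ and $y\le x$,

$$\|\Phi(x,y;s)\|\le C_\varepsilon e^{(\tau^{\rm l}+\varepsilon)s},\qquad\|\Phi(x,y;-s)\|\le C_\varepsilon e^{(\tau^{\rm r}+\varepsilon)s}.$$

The $m\times m$ minors of $\Phi(1,0;s)$ are bounded by $C_\varepsilon e^{(\tau^\Sigma+\varepsilon)s}$.

(b) The medium $E$ is transparent if and only if $\Phi(1,0;\cdot)$ is bounded on one, and hence every, vertical line.

**Proof.** (a) The first assertion follows from Picard iteration. Next take a smooth $\tilde E$ that satisfies (A1) and is close to $E$ in $L^1$. If $w$ solves the equation in (8), then $\xi=\tilde E^{1/2}w$ satisfies

$$\xi'=\big(-s\tilde E^{1/2}J\tilde E^{1/2}+\mathcal R\big)\xi,\qquad\|\mathcal R\|\le C|s|\,\|E-\tilde E\|+C_{\tilde E},$$

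with $C$ independent of $\tilde E$. The matrix $\tilde E^{1/2}J\tilde E^{1/2}$ is Hermitian. Its ordered eigenvalues differ from those of $JE$ by at most $C\|E-\tilde E\|$. Gronwall's inequality gives the two norm bounds. The same argument in the $m$-th exterior power bounds the minors, with the sum of the $m$ largest eigenvalues replacing the largest one.

(b) Suppose $E$ is transparent. Differentiation gives the Lagrange identities

$$\Psi^*J\Psi=J,\qquad\partial_x(\Psi^*J\partial_\omega\Psi)=-i\Psi^*E\Psi.$$

The first gives $\|\Psi^{-1}\|=\|\Psi\|$. The second, together with (F1), gives $\int_0^1\Psi^*E\Psi\,dx\le e_1M_E^2I$. So $\Psi$ and $\Psi^{-1}$ are bounded in $L^2(0,1)$, uniformly in $\omega$. For real $\gamma$, the matrix $Y=\Psi^{-1}\Phi(\cdot,0;\gamma+i\omega)$ solves

$$Y'=\Psi^{-1}J(S-\gamma E)\Psi\,Y.$$

Gronwall's inequality now yields

$$\|\Phi(1,0;\gamma+i\omega)\|\le M_E\,e^{C(\|S\|_\infty+|\gamma|)},\qquad C=C(n,m,e_0,e_1,M_E).\tag{12}$$

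Conversely, suppose $\Phi(1,0;\cdot)$ is bounded on a vertical line. By (F1) we may take the line $s=\gamma+i\omega$ with $2\gamma e_0\ge2\|S\|_\infty+1$. Write $\Phi=\Phi(\cdot,0;s)$. Since $\operatorname{tr}(JE)$ is real, $|\det\Phi(1)|$ is constant on this line. Hence $\Phi(1)^{-1}$ is bounded as well.

Let $\phi$ be a column of $\Phi$, and let $\xi$ be a column of $J(\Phi^{-1})^*$, so that $\xi'=J(\bar sE-S^*)\xi$. Then

$$(\phi^*J\phi)'\le-|\phi|^2,\qquad(\xi^*J\xi)'\ge|\xi|^2.$$

Integration shows that $\Phi$ and $\Phi^{-1}$ are bounded in $L^2(0,1)$, uniformly in $\omega$. Finally, $Y=\Phi^{-1}\Psi$ solves $Y'=-\Phi^{-1}J(S-\gamma E)\Phi\,Y$. Gronwall's inequality bounds $Y(1)$, and therefore $\Psi(1,\omega)$. ∎

**Lemma 3.** If $\mathfrak U\in L^2_\sigma$ and $z=0$ on $(t_0,\infty)$, then $w(t)=0$ for $t\ge t_0+\tau^{\rm r}$.

**Proof.** Shift time so that $t_0=0$. Then $\hat w(s)$ vanishes at $x=0$, and hence

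$$\hat w(s)(x)=\int_0^x\Phi(x,y;s)JE(y)w_0(y)\,dy.$$

By Lemma 2(a), fact (F2) applies with $a=\tau^{\rm r}$ to $t\mapsto\langle w(t),\varphi\rangle$, for every $\varphi\in X$. ∎

### C. Target system

In this subsection and the next, $E$ is transparent. By (10), we may write $z=\mathcal Cw_0+\mathcal G\mathfrak U$, where $\mathcal C:X\to L^2_\sigma$ and $\mathcal G:L^2_\sigma\to L^2_\sigma$ are bounded.

**Lemma 4.** We have $\|\mathfrak U\|_\sigma\le C\|\mathcal G\mathfrak U\|_\sigma$. The range of $\mathcal G$ contains every $\zeta\in L^2_\sigma$ that vanishes on $(0,\tau^{\rm l})$.

**Proof.** Let $w_0=0$ and $\operatorname{Re}s>\sigma$. Then $\hat w=N(s)\hat z$, so

$$\hat{\mathfrak U}=\Pi(s)\hat z,\qquad\Pi(s):=\mathcal B_1N(s).$$

The matrix $\Pi(s)$ is invertible by uniqueness in (11). The inequality follows from (12) and Plancherel's theorem on the lines $\operatorname{Re}s=\gamma$, as $\gamma\downarrow\sigma$.

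By Lemma 2 and (F1), $e^{-\tau^{\rm l}s}\Pi(s)$ is bounded for $\operatorname{Re}s\ge0$. If $\zeta$ vanishes on $(0,\tau^{\rm l})$, then $\Pi\hat\zeta$ therefore lies in the Hardy space $H^2(\operatorname{Re}s>\sigma)$. It is the transform of some $\mathfrak U\in L^2_\sigma$, and $\mathcal G\mathfrak U=\zeta$. ∎

Consider the problem

$$V(w_0)=\min_{\mathfrak U\in L^2_\sigma}\int_0^\infty e^{-2\sigma t}|v(t,0)|^2\,dt.\tag{13}$$

By Lemma 4, $\mathcal G$ is injective with closed range. The minimizer is therefore unique, and equals $-(\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal Cw_0$. Denote the optimal state by $\mathcal S(t)w_0$ and the optimal trace by $\mathcal Zw_0$. Both are bounded linear functions of $w_0$.

**Lemma 5.** The family $\mathcal S$ is a $C_0$-semigroup, and $\mathcal S(T)=0$. Its generator $A_c$ is a restriction of $\mathcal A$ to a subspace of $Z$.

**Proof.** Any solution can be continued optimally after time $t$. Hence

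$$V(w_0)\le\int_0^te^{-2\sigma\theta}|z(\theta)|^2d\theta+e^{-2\sigma t}V(w(t)).\tag{14}$$

The tail of an optimal solution is optimal, since otherwise replacing it would lower the cost. So optimal solutions give equality in (14), and uniqueness gives the semigroup law. Strong continuity follows from Lemma 1.

The trace $\mathcal Zw_0$ is orthogonal to the range of $\mathcal G$. By Lemma 4 it vanishes on $(\tau^{\rm l},\infty)$. Lemma 3 then gives $\mathcal S(T)=0$.

For $s>\sigma$, the vector $(s-A_c)^{-1}w_0$ is the Laplace transform of a solution. It therefore lies in $Z$ and is mapped to $w_0$ by $s-\mathcal A$. This proves the last assertion. ∎

Along optimal solutions, $\beta(t,\cdot)=\mathcal Zw(t)$ satisfies $\beta(t,\theta)=z(t+\theta)$. It thus solves the target system

$$\partial_t\beta=\partial_\theta\beta\quad(0<\theta<\tau^{\rm l}),\qquad\beta(t,\tau^{\rm l})=0.$$

The map $\mathcal Z$ plays the role of the leftward half of the backstepping transformation in [1]. Lemma 3 replaces the analysis of the rightward half.

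### D. The control law and a Lyapunov identity

The resolvent $(\sigma-A_c)^{-1}$ is bounded from $X$ to $Z$. Hence there is $K\in L^2(0,1;\mathbb C^{m\times(n+m)})$ such that the $v$-component of $(\sigma-A_c)^{-1}h$ at $x=0$ equals $\int_0^1Kh\,dx$. Define

$$\mathcal Lw=v(0)-\int_0^1K\,(\sigma-\mathcal A)w\,dx,\qquad w\in Z.$$

Put $w_c=(\sigma-A_c)^{-1}(\sigma-\mathcal A)w$. Then $w-w_c$ lies in $Z\cap\ker(\sigma-\mathcal A)$, so

$$w=w_c+N(\sigma)\mathcal Lw,\qquad w_c\in D(A_c).\tag{15}$$

In particular $\ker\mathcal L=D(A_c)$. The feedback $\mathcal K=\mathcal B_1-\mathcal L$ is

$$\mathcal Kw=-R_1u(1)+\int_0^1\big[K_0(x)w(x)+K_1(x)w'(x)\big]dx,\tag{16}$$

with $L^2$ gains $K_0=K(\sigma-E^{-1}S)$ and $K_1=(0\;\;I_m)+KE^{-1}J$.

Because of the derivative term, the equation $\mathfrak U=\mathcal Kw+d$ may be implicit in $\mathfrak U$. The next lemma shows that it determines $\mathfrak U$ causally and continuously.

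**Lemma 6.** Every classical solution satisfies

$$\frac d{dt}\big(e^{-2\sigma t}V(w)\big)=e^{-2\sigma t}\big(|\mathcal Lw|^2-|z|^2\big).\tag{17}$$

Consequently, with $C_t=Ce^{\sigma t}$,

$$\|\mathcal Lw\|_{L^2(0,t)}\le C_t\big(\|w_0\|+\|\mathfrak U\|_{L^2(0,t)}\big),\tag{18}$$

$$\|w(t)\|+\|\mathfrak U\|_{L^2(0,t)}\le C_t\big(\|w_0\|+\|\mathcal Lw\|_{L^2(0,t)}\big).\tag{19}$$

**Proof.** On $Z$ consider the Hermitian form

$$\mathfrak q(w)=|v(0)|^2+2\operatorname{Re}\big\langle\mathcal Z(\mathcal A-\sigma)w,\mathcal Zw\big\rangle_\sigma.$$

Each $w_0\in Z$ is the initial value of a classical solution, namely $w_0+\int_0^te^{\theta A_o}\mathcal Aw_0\,d\theta$. Differentiating (14) at $t=0$ gives $\mathfrak q\ge0$.

If $w_0\in D(A_c)$, the optimal solution is classical and (14) is an equality. So $\mathfrak q=0$ on $D(A_c)$. The Cauchy–Schwarz inequality for $\mathfrak q$ and the decomposition (15) give

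$$\mathfrak q(w)=\mathfrak q\big(N(\sigma)\mathcal Lw\big)=|\mathcal Lw|^2.$$

Since $V(w)=\|\mathcal Zw\|_\sigma^2$, this is (17). Integrating it and using (10) proves (18).

For (19), continue the solution optimally after time $t$. Call the resulting control and trace $\tilde{\mathfrak U}$ and $\tilde z$. By (17),

$$\|\tilde z\|_\sigma^2=V(w_0)+\int_0^te^{-2\sigma\theta}|\mathcal Lw|^2d\theta.$$

Lemma 4 gives $\|\tilde{\mathfrak U}\|_\sigma\le C\|\tilde z-\mathcal Cw_0\|_\sigma$. Together with (10), this proves (19). ∎

By (18), the signal $\mathcal Lw\in L^2_{\rm loc}$ is defined by continuity for every solution of (6), and (19) remains valid. This gives meaning to $\mathfrak U=\mathcal Kw+d$ for $L^2$ data.

### E. Stability of the closed-loop system

**Theorem 1.** Assume (A1) and (A2), and fix $S\in L^\infty$, $Q_0$ and $R_1$. The following are equivalent.

(a) The medium $E$ is transparent.

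(b) Some admissible feedback settles in time $T=\tau^{\rm l}+\tau^{\rm r}$.

(c) Some admissible feedback settles in finite time.

(d) Some admissible feedback has a closed-loop generator without eigenvalues.

When these hold, the feedback (16) satisfies (b). For every $w_0\in X$ and $d\in L^2_{\rm loc}$, the closed loop $\mathfrak U=\mathcal Kw+d$ has a unique solution with $\mathfrak U\in L^2_{\rm loc}$, and

$$\|w(t)\|\le C\Big(\mathbf 1_{\{t<T\}}\|w_0\|+\|d\|_{L^2(\max\{0,t-T\},\,t)}\Big).\tag{20}$$

The constant depends only on $n,m,e_0,e_1,\delta,M_E$ and the norms of $S,Q_0,R_1$. The gains are real if the system is real.

**Proof.** *(a) implies (b).* Lemmas 5 and 6 show that (16) is admissible and settles in time $T$.

For $w_0\in D(A_c)$ and $d\in C_c^\infty(0,\infty)$, the function

$$w(t)=N(\sigma)d(t)+\mathcal S(t)w_0+\int_0^t\mathcal S(t-\theta)N(\sigma)(\sigma d-\dot d)(\theta)\,d\theta$$

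is a classical solution with $\mathcal Lw=d$. Estimates (18) and (19) extend existence to all data and give uniqueness.

For $t<T$, (20) follows from (19). For $t\ge T$, restart the system at time $t-T$. The contribution of $w(t-T)$ vanishes because $\mathcal S(T)=0$, and (19) bounds the contribution of $d$.

The constant comes from (10), (12) and $T\le2e_1$, so it has the stated dependence. For a real system, uniqueness in (13) shows that $\mathcal S$ commutes with complex conjugation. Hence $K$ is real.

*(b) implies (c), and (c) implies (d).* The first is immediate. For the second, an eigenvector would generate a solution that never vanishes.

*(d) implies (a).* Let $\mathcal L=\mathcal B_1-\mathcal K$ now belong to any feedback as in (d). The $m\times m$ matrix

$$\Delta(s)=\mathcal LN(s)$$

is entire of exponential type, because $N(s)$ is so as an $H^1$-valued function. A zero of $\det\Delta$ would be a closed-loop eigenvalue. By Hadamard's factorization theorem,

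$$\det\Delta(s)=e^{as+b}\quad\text{for some }a,b\in\mathbb C.\tag{21}$$

Let $\phi=N(s)c$ with $\operatorname{Re}s=\gamma\ge\sigma$. Applying (7) at $t=1$ to the classical solution $e^{st}\phi$ gives

$$e^\gamma\|\phi\|\le C_1\big(\|\phi\|+e^\gamma|\Delta(s)c|\big).$$

Fix $\gamma$ with $e^\gamma\ge2C_1$. Then $\|\phi\|\le2C_1|\Delta(s)c|$.

On the two end intervals of (A2), $JE$ is Hermitian. There

$$(|\phi|^2)'=2\operatorname{Re}\,\phi^*J(S-\gamma E)\phi,$$

which does not involve $\operatorname{Im}s$. Gronwall's inequality gives $|\phi(0)|+|\phi(1)|\le C\|\phi\|$. Thus, uniformly on the line $\operatorname{Re}s=\gamma$,

$$|c|+|\phi(1)|\le C|\Delta(s)c|.\tag{22}$$

All singular values of $\Delta$ are therefore bounded below on this line, and so is $|\det\Delta|$. This forces $a$ in (21) to be real. The product of the singular values is then constant on the line, so they are also bounded above. By (22),

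$$|\phi(1)|\le C|\phi(0)|\qquad\text{for }\phi\in Z\cap\ker(s-\mathcal A),\quad\operatorname{Re}s=\gamma.\tag{23}$$

Finally, let $\psi\in H^1$ be any solution of $\mathcal A\psi=s\psi$, with $s$ on the same line. Let $\psi_1$ solve (11) with $h=0$, $p=\mathcal B_0\psi$ and $q=0$. By (9),

$$|\psi_1(0)|+|\psi_1(1)|\le C|\psi(0)|.$$

Estimate (23) applies to $\psi-\psi_1$, so $|\psi(1)|\le C|\psi(0)|$. Hence $\Phi(1,0;\cdot)$ is bounded on the line, and Lemma 2(b) gives (a). ∎

**Remark 1.** With $d=0$, estimate (20) implies $L^2$ exponential stability at every rate. For the systems of [1], its constant involves neither the derivatives of the speeds nor the gaps between them.

**Remark 2.** The time $T$ cannot be lowered in general. Take constant diagonal $E$ and $S=0$, and let the only nonzero entry of $Q_0$ link the two slowest families. Then null controllability fails before $T$ [11, Remark 3.3]. Particular systems do allow shorter times [9], [10], and we do not claim that $T$ is minimal for each system.

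## IV. Examples and Application

### A. Null controllability is not enough

Let $n=m=1$ and

$$E_1=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix}.$$

This matrix has eigenvalues $2$ and $1/2$, and $(JE_1)^2=I$. A medium with values in $\{I,E_1\}$ therefore has unit speeds, and $T=2$.

**Proposition 1.** Let $x_k=\frac12+3^{-k}$ for $k\ge1$. Put $E=E_1$ on $(x_{k+1},x_k)$ for odd $k$, and $E=I$ elsewhere. Let $S=0$ and $Q_0=R_1=0$. Then (6) is null controllable in time $2$ with $L^2$ controls, but no admissible feedback settles in finite time.

**Proof.** The layer $(x_{k+1},x_k)$ has length $\ell_k=2\cdot3^{-k-1}$. Take $\omega=\pi/(2\ell_{2j})$. For $k\le2j$, the number $\omega\ell_k$ is an odd multiple of $\pi/2$, so this layer has transfer matrix $\pm iJE$. The first $2j$ layers together contribute $\pm(JE_1J)^j$, which has norm $2^j$.

The interval $(\frac12,x_{2j+1})$ has length $\pi/(4\omega)$. Its transfer matrix and the inverse of that matrix are thus bounded independently of $j$. The two outer intervals contribute unitary factors. Hence $E$ is not transparent, and Theorem 1 gives the negative assertion.

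For controllability, use the inner product weighted by $E$. Exchanging $u$ and $v$ turns the adjoint semigroup into the uncontrolled semigroup. By the duality between null controllability and final-state observability [25, Section 11.2], it suffices to prove

$$\|w(2)\|^2\le C\int_0^2|u(t,1)|^2dt\tag{24}$$

for classical solutions with $\mathfrak U=0$.

Put $\mathcal E(x)=\int_{1-x}^{1+x}w^*E(x)w\,dt$, so that $\mathcal E(1)$ is the integral in (24). On any interval where $E$ is constant,

$$\partial_x(w^*Ew)=-\partial_t(w^*Jw),\qquad|w^*Jw|\le w^*Ew.$$

So $\mathcal E$ is nondecreasing there. At an interface $w$ is continuous, and $\mathcal E$ changes by a factor of at most $2$. Hence $\mathcal E\le2^k\mathcal E(1)$ on the $k$-th layer. Since $\sum2^k\ell_k<\infty$, there is $t_0\in(\frac12,\frac32)$ with

$$\int_{1/2}^1|w(t_0,x)|^2dx\le C\mathcal E(1).$$

On $(0,\frac12)$ we have $u(t_0,\cdot)=0$. The part of $v(t_0,\cdot)$ supported there leaves through $x=0$ by time $t_0+\frac12\le2$. The remaining part of the solution has nonincreasing energy. This proves (24). ∎

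**Remark 3.** An unbounded term in (16) is needed even for a single layer. Let $S=0$ and $Q_0=0$. Take $E=E_1$ on one interior interval of length $\ell$, and $E=I$ elsewhere. A law $-R_1u(1)+\int_0^1Gw\,dx$ with $G\in L^2$ gives

$$\Delta(s)=e^{s(1-\ell)}\Big(\cosh s\ell+\tfrac54\sinh s\ell\Big)-\int_0^1G\,N(s)\,dx.$$

By the Riemann–Lebesgue lemma, the integral tends to zero as $|\operatorname{Im}s|\to\infty$ in vertical strips. Rouché's theorem then yields eigenvalues near all large solutions of $e^{2s\ell}=1/9$. So no law of the form used in [1] settles in finite time here.

### B. Exponential stabilization for all reflections

The theorem of [1] holds for every reflection matrix $Q_0$. If complex matrices are allowed, even that exponential conclusion requires transparency.

**Proposition 2.** Assume (A1) and (A2), let $S=0$, and fix $R_1$. Suppose $E$ is not transparent. Then there is a complex $Q_0$ of norm $1$ for which some initial state admits no control with both $\mathfrak U\in L^2(0,\infty)$ and $w\in L^2(0,\infty;X)$.

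**Proof.** Since $\|\Psi^{-1}\|=\|\Psi\|$, there are solutions of $\psi_k'=-i\omega_kJE\psi_k$ with $|\psi_k(0)|=1$ and $\psi_k(1)\to0$. Along a subsequence, $\psi_k(0)=(p_k,q_k)\to(p,q)$. Conservation of $\psi_k^*J\psi_k$ gives $|p|^2=|q|^2=\frac12$. Set $Q_0=2pq^*$, so that $\|Q_0\|=1$ and $Q_0^*p=q$. By (A2), $|\psi_k|=1$ on $(0,\delta)$.

Suppose every initial state admits such a control. By the open mapping theorem, it can be chosen with $\|\mathfrak U\|_{L^2}+\|w\|_{L^2}\le C\|w_0\|$. Integrating (9) gives the same bound for both boundary traces.

Take $w_0=\psi_k$, and put $a(t)=\int_0^1\psi_k^*Ew\,dx$. Then

$$\dot a=i\omega_ka+h_k,\qquad h_k=(Q_0^*p_k-q_k)^*z-\psi_k(1)^*Jw(\cdot,1).$$

Here $\|h_k\|_{L^2}=o(1)\|\psi_k\|$ and $\|a\|_{L^2}\le C\|\psi_k\|^2$. Therefore

$$e_0^2\|\psi_k\|^4\le|a(0)|^2\le2\|a\|_{L^2}\|h_k\|_{L^2}=o(1)\|\psi_k\|^3.$$

This contradicts $\|\psi_k\|^2\ge\delta$. ∎

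### C. Testing transparency

Part (a) below adapts the corrected energies of Tarama [18] and of Colombini, Del Santo, Fanelli and Métivier [19]. Part (b) uses an entropy identity in the spirit of Bessonov and Denisov [23].

**Lemma 7.** Assume (A1).

(a) Suppose $E$ extends to $\mathbb R$ with the same bounds, is constant near $+\infty$ and near $-\infty$, and satisfies

$$\int_{\mathbb R}\|E(x+h)-2E(x)+E(x-h)\|\,dx\le Ch\qquad(h>0).\tag{25}$$

Then $E$ is transparent.

(b) If $E$ is transparent, then

$$\int_0^{1-h}\|\rho_{E(x+h)}-\rho_{E(x)}\|^2dx\le Ch\qquad(0<h<1).$$

**Proof.** (a) It suffices to treat $|\omega|\ge1$. Let $E_\varepsilon$ be the convolution of $E$ with an even nonnegative mollifier at scale $\varepsilon=\kappa/|\omega|$. Then

$$\|E-E_\varepsilon\|_{L^1}\le C\varepsilon,\qquad\|E_\varepsilon'\|_{L^\infty}+\|E_\varepsilon''\|_{L^1}+\|E_\varepsilon'\|_{L^2}^2\le C/\varepsilon.\tag{26}$$

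The $L^1$ bounds follow from (25). The $L^2$ bound follows by integration by parts.

Put $\Theta=\Theta(\rho_{E_\varepsilon})$ and $G_0=\Theta J\Theta^{-1}$. This matrix equals $\pm I$ on the two spectral subspaces of $JE_\varepsilon$, and $JG_0=(\Theta^{-1})^*\Theta^{-1}$ is uniformly positive. The matrix $\Omega=G_0JE_\varepsilon$ commutes with $G_0$ and has spectrum in $[e_0,e_1]$. Define

$$G_1=i\int_0^\infty e^{-t\Omega}G_0G_0'e^{-t\Omega}dt.$$

Since $G_0^2=I$, both $G_0'$ and $G_1$ anticommute with $G_0$. Hence

$$[JE_\varepsilon,G_1]=G_0(\Omega G_1+G_1\Omega)=iG_0'.$$

Moreover, $G_1$ is linear in $E_\varepsilon'$, with coefficients that are smooth in $E_\varepsilon$. So

$$\|G_1\|\le C\|E_\varepsilon'\|,\qquad\|G_1'\|\le C\big(\|E_\varepsilon''\|+\|E_\varepsilon'\|^2\big).$$

Let $G=G_0+G_1/\omega$. For a large fixed $\kappa$, the form $\operatorname{Re}\psi^*JG\psi$ is uniformly equivalent to $|\psi|^2$. If $\psi'=-i\omega JE\psi$, then

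$$(\psi^*JG\psi)'=\psi^*J\big(G'+i\omega[JE,G]\big)\psi=\psi^*J\big(G_1'/\omega+i\omega[J(E-E_\varepsilon),G]\big)\psi.$$

By (26), the last matrix in parentheses is bounded in $L^1$, uniformly in $\omega$. Gronwall's inequality proves (a).

(b) Take $S=0$ in (8), and let $s\ge1$ be real. Put

$$Y=\binom{Y_1}{Y_2}=\Phi(\cdot,0;s)\binom0I,\qquad M=-Y^*JY=Y_2^*Y_2-Y_1^*Y_1.$$

Then $M(0)=I$ and $M'=2sY^*EY\ge0$. Thus $Y_2$ is invertible, and $\rho=Y_1Y_2^{-1}$ is a strict contraction. In terms of the blocks $E_{ij}$ of $E$,

$$\rho'=-s\big(E_{11}\rho+E_{12}+\rho E_{21}\rho+\rho E_{22}\big).$$

The right side vanishes at $\rho_E$, whose graph is invariant under $JE$. Hence

$$\|\rho'\|\le Cs\|\rho-\rho_E\|.\tag{27}$$

At a fixed $x$, write $Y=\Theta(\rho_E)\binom pq$ and $\Theta(\rho_E)^*E\,\Theta(\rho_E)=\operatorname{diag}(E^{\rm r},E^{\rm l})$. Both blocks are uniformly positive, and $\operatorname{tr}E^{\rm l}=\sum_j1/\lambda_j^{\rm l}$. Since $M=q^*q-p^*p>0$, the matrix $\varrho=pq^{-1}$ is a strict contraction. By (5),

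$$\rho-\rho_E=(I-\rho_E\rho_E^*)^{1/2}\,\varrho\,qY_2^{-1}.$$

The factor $qY_2^{-1}=(0\;\;I)\,\Theta(\rho_E)^{-1}\binom\rho I$ is bounded. Consequently

$$\operatorname{tr}(M^{-1}Y^*EY)=\operatorname{tr}\big[(I-\varrho^*\varrho)^{-1}(\varrho^*E^{\rm r}\varrho+E^{\rm l})\big]\ge\operatorname{tr}E^{\rm l}+c\|\rho-\rho_E\|^2.$$

The left side equals $(\log\det M)'/(2s)$. Integration gives

$$2s\tau^\Sigma+2cs\|\rho-\rho_E\|_{L^2}^2\le\log\det M(1)\le2\log|\det Y_2(1)|\le2s\tau^\Sigma+C.$$

The last inequality uses transparency, the bound on minors in Lemma 2(a), and (F1).

Thus $\|\rho-\rho_E\|_{L^2}^2\le C/s$, and (27) gives $\|\rho'\|_{L^2}^2\le Cs$. With $s=1/h$,

$$\|\rho_E(\cdot+h)-\rho_E\|_{L^2(0,1-h)}\le2\|\rho-\rho_E\|_{L^2}+h\|\rho'\|_{L^2}\le C\sqrt h.\qquad∎$$

### D. The bilayer model

**Corollary 1.** Let $0<r<1$. Let $B$ be bounded and measurable, and Lipschitz near the ends. Consider the linearization of Section II at a uniformly subcritical steady state, with arbitrary real $Q_0$ and $R_1$.

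(a) Suppose that $B$, extended by its end values, satisfies

$$\int_{\mathbb R}|B(x+h)-2B(x)+B(x-h)|\,dx\le Ch\qquad(h>0).$$

This holds in particular if $B$ has bounded variation. Then the real feedback (16) settles in time $T$ and satisfies (20).

(b) Suppose that $\bar U_1=\bar U_2=0$ and that some admissible feedback settles in finite time. Then

$$\int_0^{1-h}|B(x+h)-B(x)|^2dx\le Ch\qquad(0<h<1).$$

In particular, consider a fluid at rest over a bottom taking finitely many values. An admissible feedback with finite settling time exists if and only if $B$ agrees almost everywhere with a function having finitely many steps.

**Proof.** The substitution of Section II-C multiplies $\Phi(1,0;s)$ by fixed invertible matrices. By Lemma 2(b), $E$ is therefore transparent if and only if $E_0$ is.

(a) The function $\xi=\iota-gB\,\mathbf e$, extended by its end values, satisfies the same second-difference bound as $B$. Summation by parts gives

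$$\int|\xi(x+h)-\xi(x)|^2dx=-\int\xi(x)\cdot\big(\xi(x+h)-2\xi(x)+\xi(x-h)\big)dx\le Ch.$$

By (3), $E_0$ is a smooth function of $\xi$ near a compact set containing the range of $\xi$. Extend that function to $\mathbb R^4$ with bounded derivatives. Taylor's formula then gives (25) for $E_0$. Lemma 7(a) and Theorem 1 conclude.

(b) At rest, (3) shows that $\bar H_1$ and $\bar H_2+B$ are constant. Write $y_H=(y_1,y_3)$ and $y_U=(y_2,y_4)$. Then

$$A(y_H,y_U)=(\mathsf Hy_U,\mathsf Gy_H),\qquad\mathsf H=\operatorname{diag}(\bar H_1,\bar H_2),\qquad\mathsf G=g\begin{pmatrix}1&1\\r&1\end{pmatrix}.$$

For $\|\rho\|<1$, the form $y^*Py$ is negative definite on $\Theta_0\{u=\rho v\}$. It vanishes on both $\{y_H=0\}$ and $\{y_U=0\}$. So the former subspace is a graph $y_U=\mathsf Y(\rho)y_H$, where $\mathsf Y(\rho)$ is invertible and smooth in $\rho$.

For $\rho=\rho_{E_0}$ this graph is invariant under $A$, because $JE_0=\Theta_0^{-1}A^{-1}\Theta_0$. Invariance means $\mathsf H=\mathsf Y^{-1}\mathsf G\mathsf Y^{-1}$. Since $\|\rho_{E_0}\|$ stays away from $1$, the height $B$ is a Lipschitz function of $\rho_{E_0}$. Theorem 1 and Lemma 7(b) give the estimate.

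If $B$ takes finitely many values, its increments are bounded by a constant times their squares. The estimate then implies bounded variation, and hence finitely many steps. The converse follows from (a). ∎

## V. Conclusion and Future Works

For systems satisfying (A1) and (A2), finite-time stabilization by admissible linear state feedback depends only on the medium. It is possible exactly when the medium is transparent, and then in time $\tau^{\rm l}+\tau^{\rm r}$. The criterion is strictly stronger than null controllability. It extends the stabilization of the linearized subcritical bilayer model from a flat bottom to Zygmund bottoms that are Lipschitz near the gates.

The necessity part of Theorem 1 does not cover time-varying, nonlinear or inadmissible feedbacks. We have also not studied errors in the coefficient $E$, or the numerical approximation of the gains through (13). These questions, together with output feedback and the nonlinear model over a rough bottom, are natural next steps.

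## References

[1] A. Diagne, S. Tang, M. Diagne, and M. Krstic, "State feedback stabilization of the linearized bilayer Saint-Venant model," arXiv:1601.06636, 2016.

[2] M. Diagne, S.-X. Tang, A. Diagne, and M. Krstic, "Control of shallow waves of two unmixed fluids by backstepping," *Annu. Rev. Control*, vol. 44, 2017.

[3] F. Bouchut and T. Morales de Luna, "An entropy satisfying scheme for two-layer shallow water equations with uncoupled treatment," *ESAIM Math. Model. Numer. Anal.*, vol. 42, 2008.

[4] L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic, "Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[5] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic, "Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems," *SIAM J. Control Optim.*, vol. 57, 2019.

[6] J. Auriol and F. Di Meglio, "Minimum time control of heterodirectional linear coupled hyperbolic PDEs," *Automatica*, vol. 71, 2016.

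[7] J.-M. Coron, L. Hu, and G. Olive, "Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation," *Automatica*, vol. 84, 2017.

[8] J.-M. Coron, L. Hu, G. Olive, and P. Shang, "Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space," arXiv:2004.12594.

[9] J.-M. Coron and H.-M. Nguyen, "Optimal time for the controllability of linear hyperbolic systems in one dimensional space," arXiv:1805.01144.

[10] L. Hu and G. Olive, "Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems," arXiv:2010.15664.

[11] L. Hu and G. Olive, "Control of 1D first-order linear hyperbolic systems: a brief survey," arXiv:2610.00139.

[12] J. Auriol, "Output feedback stabilization of an underactuated cascade network of interconnected linear PDE systems using a backstepping approach," *Automatica*, vol. 117, 2020.

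[13] J. Schmid, "Stabilization of port-Hamiltonian systems with discontinuous energy densities," *Evol. Equ. Control Theory*, vol. 11, 2022.

[14] S. Trostorff and M. Waurick, "Characterisation for exponential stability of port-Hamiltonian systems," arXiv:2201.10367.

[15] H. Küttler and M. Waurick, "Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities," arXiv:2610.41326.

[16] C. Castro and E. Zuazua, "Concentration and lack of observability of waves in highly heterogeneous media," *Arch. Ration. Mech. Anal.*, vol. 164, 2002.

[17] F. Fanelli and E. Zuazua, "Weak observability estimates for 1-D wave equations with rough coefficients," arXiv:1305.0530.

[18] S. Tarama, "Energy estimate for wave equations with coefficients in some Besov type class," *Electron. J. Differential Equations*, 2007.

[19] F. Colombini, D. Del Santo, F. Fanelli, and G. Métivier, "The well-posedness issue in Sobolev spaces for hyperbolic systems with Zygmund-type coefficients," arXiv:1404.4654.

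[20] A. Emami-Naeini and G. F. Franklin, "Deadbeat control and tracking of discrete-time systems," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[21] O. J. Staffans, "Quadratic optimal control of stable well-posed linear systems," *Trans. Amer. Math. Soc.*, vol. 349, 1997.

[22] M. Weiss and G. Weiss, "Optimal control of stable weakly regular linear systems," *Math. Control Signals Systems*, vol. 10, 1997.

[23] R. V. Bessonov and S. A. Denisov, "A spectral Szegő theorem on the real line," arXiv:1711.05671.

[24] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[25] M. Tucsnak and G. Weiss, *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.
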